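\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Ki}{\mathcal K_\infty}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Compositional Abstractions of Sparse Stochastic Networks]{Compositional Abstractions of Sparse Stochastic Networks: Tail Bounds on the Fraction of Deviating Subsystems that Improve with the Network Size}
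\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the mismatch between a network of $N$ discrete-time stochastic control subsystems with independent noises and the network of their finite or infinite abstractions, using only local stochastic simulation functions. Lavaei, Soudjani, and Zamani stated a bound, independent of $N$, on the probability that some subsystem deviates from its abstraction. We show that no such bound follows from their hypotheses. We then prove that, on sparse graphs, the probability that a given \emph{fraction} of the subsystems deviates admits a bound which \emph{tends to zero} with $N$. The main theorem is a tail inequality for the number of deviations in any finite set of subsystems and times. It holds for all graphs and all nonlinear gains, and its exponent is the value of a linear covering program. For a fixed horizon, bounded out-degrees, uniform gains, and local errors below a level independent of $N$, it gives the bound $e^{-N}$ with no small-gain or concavity condition. Under a row-sum small-gain condition, and for fractions above an explicit threshold, we obtain bounds that are the same at every time instant: $e^{-\Theta(N)}$ on rings, $e^{-\Theta(N^{1/D})}$ on $D$-dimensional tori, and an explicit negative power of $N$ on all graphs of bounded out-degree. These rates are optimal in the worst case. On every graph of bounded in-degree, the covering program gives the worst-case exponent under this condition, up to a constant factor and a shift of the fraction. We illustrate the results on a circular building with $1000$ rooms.
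\end{abstract}

\maketitle

\section{Introduction}

A controller for a large stochastic network is often designed on an \emph{abstraction}, such as a reduced-order model or a finite Markov decision process (MDP), and then refined to the concrete system. Compositional methods build the abstraction one subsystem at a time. Each subsystem comes with a simulation function, which bounds its expected error after one step in terms of the current errors of itself and its neighbors. The value of the method for large networks depends on how the resulting guarantee scales with the number $N$ of subsystems.

Adding the local functions~\cite{LSMZ17,LSZ18} gives a failure probability that grows with $N$. The main compositionality result of Lavaei, Soudjani, and Zamani~\cite[Theorems 5.3 and 6.2]{LSZ} takes their maximum instead. Under a cyclic small-gain condition and a concavity condition, it asserts a bound independent of $N$. Its proof, however, moves an expectation inside a maximum, and the assertion fails in general (Examples~\ref{ex:size} and~\ref{ex:cycle}). It therefore cannot be strengthened as it stands: in a large network, some subsystem may well deviate. Proposition~\ref{prop:max} gives the exact worst-case probability of this event under row and column conditions on the gains.

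This paper asks \emph{how many} subsystems deviate. For this question, the same local inequalities yield more than independence of $N$. We assume that different subsystems have independent noises, and we allow the abstract controller to be centralized. Our contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} bounds the tail of the number of deviations in any finite set of subsystems and times. It needs no small-gain condition, no concavity, and no moment of the simulation functions beyond the first.
\item For a fixed horizon, bounded out-degrees, and uniform gains, a local precision independent of $N$ keeps all but a prescribed fraction of the output trajectories close to the abstract ones, with probability at least $1-e^{-N}$ (Corollary~\ref{cor:horizon}).
\item Suppose that the rescaled gains have row sums at most $\lambda<1$. At any given time, a fixed fraction above an explicit threshold deviates with probability at most $\exp(-IN^{1/D})$ on a $D$-dimensional torus, with $I>0$ explicit. On any graph of out-degree at most $d$, the probability is $O(N^{-\log(1/\lambda)/\log d})$ (Theorem~\ref{thm:rates}).
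\item These rates are optimal. More generally, under the same small-gain condition, we prove a lower bound that matches the exponent of Theorem~\ref{thm:main} on every graph of bounded in-degree, up to a constant factor and a shift of the count (Theorem~\ref{thm:lower}).
\end{enumerate}
As an illustration, we add random heat losses to the network of $1000$ rooms from~\cite{LSZ}. The probability that a tenth of the rooms ever deviate simultaneously within $100$ steps is at most $1.2\times10^{-7}$. The sum of the same local functions gives the bound $0.23$.

\medskip
\noindent{\bf Related literature.}
The closest works are~\cite{LSZ}, whose setting we use, and the sum-type results~\cite{LSMZ17,LSZ18}; see~\cite{survey} for a survey. They apply Kushner's supermartingale inequality~\cite{Kushner} to a single function of the network state. For a fixed fraction of deviating subsystems, a sum-type function gives a bound independent of $N$, but its tail need not decay with $N$ (Remark~\ref{rem:sum}). Approximate probabilistic relations~\cite{LSZ21} and dynamic Bayesian networks~\cite{SAM} give errors that accumulate over the components. Among recent works, \cite{Saharsh} composes bisimulation relations with moment guarantees, and~\cite{Nazeri} uses independent noises to build factored interval MDPs from data. Barrier functions for the number of visits of one system to a set are developed in~\cite{Xue}. Specifications that count subsystems are studied for deterministic systems in~\cite{NO}. We are not aware of an earlier bound, derived from local simulation functions, that decays with $N$.

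Concentration on networks is known when more is assumed about the transition law. For example, \cite{KR} bounds the variance of empirical averages of finite-state particle systems, and~\cite{OR} obtains concentration from a perfect simulation algorithm. Here only one-sided inequalities for conditional means are available, and a centralized controller can correlate distant subsystems.

Our proofs adapt several known ideas. We assign each error a random parent, as in stochastic declustering of point processes~\cite{ZOV}, and trace errors backwards, as in Toom's stability argument~\cite{Toom}. The product bound for disjoint lines of ancestry is analogous to the van den Berg--Kesten inequality~\cite{BK}, although we prove it with a supermartingale. The duality between covers and weights is a finite form of Frostman's lemma~\cite{Mattila}. We also use Fuk--Nagaev truncation~\cite{FN} and randomized rounding~\cite{RT}.

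\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the infinity norm, $|A|$ is the cardinality of a set, and $\one_A$ is the indicator of an event. The class $\Ki$ consists of the continuous, strictly increasing, unbounded functions on $\R_{\ge0}$ that vanish at zero, and $\mathcal I_d$ is the identity. All spaces and maps are Borel. Graphs are directed, and loops count towards the degrees.

\subsection{Subsystems and Their Abstractions}
For $i\in[N]$, the subsystem $\Sigma_i=(X_i,U_i,W_i,\varsigma_i,f_i,Y_i,h_i)$ evolves by
\[
x_i(k+1)=f_i\big(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)\big),\qquad y_i(k)=h_i(x_i(k)).
\]
Here $\nu_i\in U_i$ is the external input, $w_i=(w_{ij})_{j\ne i}\in W_i$ is the internal input, and $\varsigma_i$ is an i.i.d.\ noise sequence. The output $y_i=(y_{ij})_{j\in[N]}$ has the external part $y_{ii}$, while $y_{ij}$ is sent to subsystem $j$. An abstraction $\widehat\Sigma_i$ is a system of the same form, driven by the same noise, with $\hat W_i\subseteq W_i$ and $\hat Y_i\subseteq Y_i$. Its state set may be finite or infinite.

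\section{Stochastic Pseudo-Simulation Functions}

We use the additive form of the local certificate, as in~\cite{LSMZ17}, with one gain per neighbor.

\begin{definition}\label{def:spsf}
A function $S_i:X_i\times\hat X_i\to\R_{\ge0}$ is a \emph{stochastic pseudo-simulation function} (SPSF) from $\widehat\Sigma_i$ to $\Sigma_i$ if there are $\alpha_i\in\Ki$, gains $\kappa_i,\rho_{ij},\rho_{\mathrm{ext}i}\in\Ki\cup\{0\}$, a constant $\psi_i^0\ge0$, and an interface $\nu_i=\nu_i(x_i,\hat x_i,\hat\nu_i,\hat w_i)$ such that, for all $x_i,\hat x_i,\hat\nu_i,w_i,\hat w_i$,
\begin{equation}\label{eq:alpha}
\alpha_i(\|h_i(x_i)-\hat h_i(\hat x_i)\|)\le S_i(x_i,\hat x_i)
\end{equation}
and
\begin{multline}\label{eq:spsf}
\E\, S_i\big(f_i(x_i,\nu_i,w_i,\varsigma_i),\hat f_i(\hat x_i,\hat\nu_i,\hat w_i,\varsigma_i)\big)\\
\le\kappa_i(S_i(x_i,\hat x_i))+\sum_{j\ne i}\rho_{ij}(\|w_{ij}-\hat w_{ij}\|)+\rho_{\mathrm{ext}i}(\|\hat\nu_i\|)+\psi_i^0 .
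\end{multline}
It is \emph{of max form} if~\eqref{eq:spsf} holds with the largest term in place of the sum.
\end{definition}

\begin{remark}
The functions of~\cite[Definition 3.1]{LSZ} are SPSFs of max form, with $\rho_{ij}=\rho_{\mathrm{int}i}$ if $\Sigma_j$ is connected to $\Sigma_i$ and $\rho_{ij}=0$ otherwise. Our results therefore apply to those functions without modification. For systems without internal signals, an SPSF of max form with $\kappa<\mathcal I_d$ is called a \emph{stochastic simulation function} (SSF).
\end{remark}

\section{Interconnected Stochastic Control Systems}

The concrete network is formed by setting $w_{ij}=y_{ji}$. In the abstract network, $\hat w_{ij}$ is a quantization of $\hat y_{ji}$ with $\|\hat w_{ij}-\hat y_{ji}\|\le\mu$, where $\mu=0$ if no quantization is needed. The abstract inputs $\hat\nu_i(k)$ may depend on the history of the whole abstract network up to time $k$ and on a random seed. Each pair of subsystems has an SPSF, and the concrete inputs are given by the interfaces.

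\begin{assumption}\label{as:ind}
The seed, the initial pairs $(x_i(0),\hat x_i(0))$, and the noise variables $\varsigma_i(k)$, for $i\in[N]$ and $k\in\N$, are mutually independent.
\end{assumption}

Deterministic initial states are allowed. Independence between subsystems is not stated in~\cite{LSZ}. It cannot simply be dropped here (Remark~\ref{rem:limits}).

Write $S_i(k)=S_i(x_i(k),\hat x_i(k))$ and $S_i(-1)=0$. Fix $\tau>1$ and set
\[
\kappa_{ii}=\kappa_i,\qquad \kappa_{ij}(s)=\rho_{ij}\big(\tau\alpha_j^{-1}(s)\big)\quad(j\ne i).
\]
We suppose that there are finite \emph{local errors} $\psi_i$ with
\[
\psi_i\ge\E S_i(0),\qquad
\psi_i\ge\psi_i^0+\rho_{\mathrm{ext}i}(\|\hat\nu_i\|)+\sum_{j\ne i}\rho_{ij}\Big(\frac{\tau\mu}{\tau-1}\Big)
\]
for all inputs $\hat\nu_i$ used by the controller. If $\mu=0$, we take $\tau=1$ and omit the last sum.

Let $\F_{-1}$ be generated by the seed. For $k\ge0$, let $\F_k$ be generated by the seed, the initial states, and the noises before time $k$. Since $r+\mu\le\max\{\tau r,\tau\mu/(\tau-1)\}$, inequalities~\eqref{eq:alpha} and~\eqref{eq:spsf} give
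\begin{equation}\label{eq:drift}
\E[S_i(k)\mid\F_{k-1}]\le\psi_i+\sum_{j}\kappa_{ij}(S_j(k-1)),\qquad k\in\N .
\end{equation}
By Assumption~\ref{as:ind}, the variables $S_1(k),\dots,S_N(k)$ are conditionally independent given $\F_{k-1}$. Our upper bounds use only this fact, \eqref{eq:alpha}, and~\eqref{eq:drift}.

The \emph{gain graph} has an edge $j\to i$ whenever $\kappa_{ij}\ne0$. A pair $(i,k)\in[N]\times\N$ is a \emph{site}. For a fixed tolerance $\varepsilon>0$, the set of \emph{deviating} sites and the number of deviating subsystems at time $k$ are
\[
\B=\{(i,k):\|y_i(k)-\hat y_i(k)\|\ge\varepsilon\},\qquad n_k=|\{i:(i,k)\in\B\}| .
\]

We now explain why we count deviations. Theorem 5.3 of~\cite{LSZ} considers SPSFs of max form and scalings $\sigma_i\in\Ki$ such that $\sigma_i^{-1}\circ\kappa_{ij}\circ\sigma_j<\mathcal I_d$ and $\max_i\sigma_i^{-1}$ is concave. It asserts that $\max_i\sigma_i^{-1}(S_i)$ is an SSF, and its proof gives the constant $\max_i\sigma_i^{-1}(\psi_i^0)$. Both examples below satisfy these hypotheses with $\alpha_i=\sigma_i=\mathcal I_d$. They have no external inputs, and their outputs equal their states.

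\begin{example}\label{ex:size}
Let $x_i(k+1)=\varsigma_i(k)$ be independent Bernoulli variables with mean $p\in(0,1/2]$, and let $x_i(0)=0$ and $\hat x_i\equiv0$. Then $S_i=|x_i-\hat x_i|$ is an SPSF of max form with $\kappa_i(s)=s/2$ and $\psi_i^0=p$. For $\varepsilon=1$, Theorems 3.4 and 5.3 of~\cite{LSZ} would bound the probability of a deviation up to time $T$ by $1-(1-p)^T$. The true value is $1-(1-p)^{NT}$. The abstraction is finite, so the example also rules out the size-independent bound drawn from~\cite[Theorem 6.2]{LSZ}.
\end{example}

\begin{example}\label{ex:cycle}
Let $N=2$ and $x_i(k+1)=0.9\,\varsigma_i(k)\max\{x_1(k),x_2(k)\}$ on $\R_{\ge0}$, with independent noises uniform on $\{1/2,3/2\}$. Let $\widehat\Sigma_i$ be a copy of $\Sigma_i$. Then $S_i=|x_i-\hat x_i|$ is an SPSF of max form with $\kappa_{ij}(s)=0.9s$ and $\psi_i^0=0$. Nevertheless, if $\hat x(0)=0\ne x(0)$, both errors tend to infinity almost surely, and the networks admit no SSF at all. This is verified in the Appendix.
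\end{example}

The exchange of expectation and maximum in~\cite{LSZ} is harmless if the local inequalities hold for every value of the noise, as they can when a shared additive noise cancels. The examples concern inequalities that hold only in expectation.

\section{Compositional Error Bounds for Interconnected Systems}

This section contains the upper bounds. Their proofs are in the Appendix.

\subsection{General Setting of Nonlinear Gains}
A \emph{path} of length $|\pi|=\ell\ge0$ is a sequence of sites
\[
\pi=\big((i_0,t),(i_1,t+1),\dots,(i_\ell,t+\ell)\big)
\]
in which each $i_{n-1}\to i_n$ is an edge of the gain graph. We write $\pi\to\Lambda$ if $\pi$ ends in the set $\Lambda$, and $\pi:v\to\Lambda$ if it also starts at $v$. Let $\operatorname{cav}g$ denote the least concave majorant of $g$ on $\R_{\ge0}$. The \emph{weight} $q_\pi$ is defined by the backward recursion
\begin{equation}\label{eq:weight}
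g_\ell(s)=\min\Big\{1,\frac{s}{\alpha_{i_\ell}(\varepsilon)}\Big\},\quad
g_{n-1}=\operatorname{cav}(g_n\circ\kappa_{i_ni_{n-1}}),\quad
q_\pi=g_0(\psi_{i_0}).
\end{equation}
Each $g_n$ is concave with values in $[0,1]$, and hence nondecreasing. Moreover, $g_n(s)\to g_n(0)=0$ as $s\to0$. Indeed, a function bounded by $1$ with this property lies, for every $\zeta>0$, below some affine function $\zeta+C_\zeta s$, and so does its least concave majorant.

The \emph{cone} $C(v,\ell)$ is the set of endpoints of the paths of length at most $\ell$ that start at the site $v$. It contains the sites that an error created at $v$ can reach along the gain graph within $\ell$ steps.

\begin{definition}\label{def:cover}
Let $\Lambda$ be a finite nonempty set of sites, let $\omega:\N\to\R_{>0}$, and let $0\le m\le|\Lambda|$. The \emph{covering cost} $R_\omega(\Lambda,m)$ is the minimum of $\sum_{v,\ell}\omega(\ell)z_{v,\ell}$ over all $z_{v,\ell}\ge0$ satisfying
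\[
\sum_{u\in\Lambda}\min\Big\{1,\sum_{(v,\ell):\,u\in C(v,\ell)}z_{v,\ell}\Big\}\ge m .
\]
The pairs $(v,\ell)$ range over those with $v=(j,t)$ and $t+\ell$ at most the last time in $\Lambda$.
\end{definition}

Thus $R_\omega$ is the least cost of fractionally covering $m$ sites of $\Lambda$ when a cone of depth $\ell$ costs $\omega(\ell)$. This is a finite linear program, and the cones of depth zero make it feasible. It follows from the definition that, for $r>0$,
\begin{equation}\label{eq:volume}
\omega(\ell)\ge r\,|C(v,\ell)\cap\Lambda|\ \text{ for all }v,\ell
\quad\Longrightarrow\quad R_\omega(\Lambda,m)\ge rm .
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that each subsystem has an abstraction with an SPSF and that Assumption~\ref{as:ind} holds. For every finite nonempty set of sites $\Lambda$,
\begin{equation}\label{eq:mean}
\PP\{\B\cap\Lambda\ne\emptyset\}\le\E|\B\cap\Lambda|\le\sum_{\pi\to\Lambda}q_\pi .
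\end{equation}
Moreover, for every $\omega:\N\to\R_{>0}$ and every $0\le m\le|\Lambda|$,
\begin{equation}\label{eq:main}
\PP\Big\{|\B\cap\Lambda|\ge m+\sum_{\pi\to\Lambda}e^{\omega(|\pi|)}q_\pi\Big\}\le e^{-R_\omega(\Lambda,m)} .
\end{equation}
\end{theorem}

The first consequence uses neither the small-gain condition nor the concavity condition of~\cite{LSZ}.

\begin{corollary}\label{cor:horizon}
Fix $d\ge1$, $\bar\kappa\in\Ki$, $a>0$, $T\in\N$, and $\eta\in(0,1]$. There is $\bar\psi>0$, depending only on these data, with the following property. Consider a network of any size $N$ that satisfies Assumption~\ref{as:ind}, has out-degrees at most $d$, and has $\kappa_{ij}\le\bar\kappa$, $\alpha_i(\varepsilon)\ge a$, and $\psi_i\le\bar\psi$ for all $i,j$. Then
\[
\PP\Big\{\sup_{0\le k\le T}\|y_i(k)-\hat y_i(k)\|\ge\varepsilon\ \text{ for at least $\eta N$ indices }i\Big\}\le e^{-N}.
\]
\end{corollary}

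The level $\bar\psi$ obtained in the proof shrinks rapidly with $T$. A small-gain condition removes this dependence.

\subsection{Networks Satisfying a Small-Gain Condition}

\begin{assumption}\label{as:sg}
There are concave functions $\varphi_i\in\Ki$ and constants $\gamma_{ij}\ge0$ and $\lambda,p\in(0,1)$ such that, for all $i,j$,
\[
\varphi_i\circ\kappa_{ij}\le\gamma_{ij}\varphi_j,\qquad
\sum_{j}\gamma_{ij}\le\lambda,\qquad
\frac{\max_i\varphi_i(\psi_i)}{\min_i\varphi_i(\alpha_i(\varepsilon))}\le p .
\]
\end{assumption}

\begin{remark}
The functions $\varphi_i$ play the role of $\sigma_i^{-1}$ in~\cite{LSZ}, and $p$ corresponds to the ratio $\widehat\psi/\alpha(\varepsilon)$ there. For linear gains, the first two inequalities can be met with linear $\varphi_i$ exactly when the gain matrix has spectral radius below one. Nonlinear gains are also allowed. For instance, $\kappa_{12}(s)=c\sqrt s$ and $\kappa_{21}(s)=cs^2$ with $c<1$ are handled by $\varphi_1(s)=s$ and $\varphi_2(s)=\sqrt s$. The assumption is stronger than the cyclic condition, which by Example~\ref{ex:cycle} cannot give bounds that are uniform in time.
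\end{remark}

We first record what holds for the event considered in~\cite{LSZ}.

\begin{proposition}\label{prop:max}
Under Assumptions~\ref{as:ind} and~\ref{as:sg}, the probability that some subsystem deviates at some time $k\le T$ is at most $N(T+1)p/(1-\lambda)$. If also $\sum_i\gamma_{ij}\le\lambda\le1-p$ for all $j$, it is at most $1-(1-p)^{N(T+1)}$, and this value is attained for all $N$, $T$, and $p$.
\end{proposition}

For a fixed fraction of the subsystems, the dependence on $N$ is reversed. Let $R_*$ denote the covering cost for
\[
\omega_*(\ell)=\log(1/p)+\ell\log(1/\lambda).
\]
The \emph{torus} of side $L$ and dimension $D$ is $(\mathbb Z/L\mathbb Z)^D$, with all loops and with edges in both directions between nearest neighbors. A ring is the case $D=1$.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{as:ind} and~\ref{as:sg} hold. For every finite nonempty $\Lambda$, every $0\le m\le|\Lambda|$, and every $\vartheta\in(0,1)$,
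\begin{equation}\label{eq:star}
\PP\Big\{|\B\cap\Lambda|\ge m+\frac{p^{1-\vartheta}}{1-\lambda^{1-\vartheta}}|\Lambda|\Big\}\le e^{-\vartheta R_*(\Lambda,m)} .
\end{equation}
Further, let $p/(1-\lambda)<\eta\le1$. Choose $c>0$ so small that $\lambda e^{2c}<1$ and
\[
p_c:=\frac{pe^c}{1-\lambda e^{2c}}<\eta,
\]
and set $I=c(\eta-p_c)$. The following hold for every $k\in\N$.
\begin{enumerate}
\item[(i)] If the gain graph is contained in a torus with $N=L^D$ vertices, then
\[
\PP\{n_k\ge\eta N\}\le\exp(-IN^{1/D}).
\]
\item[(ii)] If all out-degrees are at most $d$, where $d\ge2$, then
\[
\PP\{n_k\ge\eta N\}\le CN^{-\beta},\qquad\beta=\frac{\log(1/\lambda)}{\log d},
\]
where $C$ depends only on $d,\lambda,p,\eta$.
\item[(iii)] On any graph, and for any $n\ge1$, the probability that a given subsystem deviates at $\eta n$ or more of the times $k,\dots,k+n-1$ is at most $e^{-In}$.
\end{enumerate}
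\end{theorem}

Over the horizon $0\le k\le T$, the bounds in (i) and (ii) are multiplied by $T+1$. On a ring they thus remain useful for horizons exponentially long in $N$. By (iii) and the Borel--Cantelli lemma, almost surely every subsystem deviates on a set of times of upper density at most $p/(1-\lambda)$.

\begin{remark}
These bounds transfer counting specifications. Suppose that, with probability at least $1-\delta_1$, the abstract controller keeps at least $(1-\eta')N$ outputs in their safe sets at each time $k\le T$. Then the refined controller keeps at least $(1-\eta'-\eta)N$ outputs within $\varepsilon$ of those sets at each such time, with probability at least $1-\delta_1-\sum_{k\le T}\PP\{n_k\ge\eta N\}$.
\end{remark}

\begin{remark}\label{rem:sum}
Take $\varphi_i=\alpha_i=\mathcal I_d$ and $\varepsilon=1$. A sum-type argument bounds $\PP\{n_k\ge\eta N\}$ by $\PP\{\sum_iS_i(k)\ge\eta N\}$. The latter need not decay with $N$, even without coupling. If the $S_i(k)$ are independent, equal to $\eta N$ with probability $p/(\eta N)$, and zero otherwise, then it is at least $1-e^{-p/\eta}$.
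\end{remark}

\section{Optimality of the Error Bounds}

The next theorem, also proved in the Appendix, shows that the covering cost describes the worst case among networks with given local inequalities.

\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,1)$, $p\in(0,1/2]$, and $\varepsilon=1$. Let $d\ge2$ be an integer, and set $K=\max\{3,\log(4d/\lambda)/\log(1/\lambda)\}$.
\begin{enumerate}
\item[(i)] For every graph $G$ with in-degrees at most $d$, there are a network and an abstraction with gain graph $G$ and SPSFs of max form that satisfy Assumptions~\ref{as:ind} and~\ref{as:sg} with these $\lambda,p$, and for which
\begin{equation}\label{eq:lower}
\PP\big\{|\B\cap\Lambda|\ge m-2\zeta|\Lambda|\big\}\ge\exp\Big(-\frac{K\log(1/\zeta)}{\zeta}R_*(\Lambda,m)\Big)
\end{equation}
for all finite $\Lambda$, all $0<m\le|\Lambda|$, and all $\zeta\in(0,1/2)$.
\item[(ii)] If $G$ is the torus with $N=L^D$ vertices and $d=2D+1$, this network satisfies $\PP\{n_k=N\}\ge p^K\lambda^{KDN^{1/D}}$ for all $k\ge DL$.
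\item[(iii)] For every $N=d^n$ with $n\ge1$, there are a network and an abstraction with in- and out-degrees $d$ that satisfy Assumptions~\ref{as:ind} and~\ref{as:sg} with these $\lambda,p$, and for which $\PP\{n_k=N\}\ge\frac p2N^{-\beta}$ for all $k\ge n$.
\end{enumerate}
\end{theorem}

The exponents in~\eqref{eq:star} and~\eqref{eq:lower} differ by a factor independent of $G$, $N$, $\Lambda$, $m$, and $p$. The two counts differ by a fraction of $|\Lambda|$ that is small when $\zeta$ and $p$ are small. By parts (ii) and (iii), neither the power $1/D$ nor the exponent $\beta$ in Theorem~\ref{thm:rates} can be increased.

\begin{remark}\label{rem:limits}
Decay with $N$ requires some sparsity and some independence. On the complete graph, with $d=N$, the network constructed for part (i) has $\PP\{n_k=N\}\ge1-e^{-p\lambda/16}$ for all $N\ge2$ and $k\ge1$. If all subsystems in Example~\ref{ex:size} share one noise, then $\PP\{n_k=N\}=p$ for $k\ge1$.
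\end{remark}

\section{Case Study}

Consider the circular building of~\cite[Section 7.2]{LSZ} with $N\ge3$ rooms. We keep its coefficients, but replace the heat-loss factor $0.4$ by $0.4+\xi_i(k)$ and project the temperature onto $[0,50]$:
\[
x_i^+=\operatorname{sat}\big[(0.4-0.5\nu_i-\xi_i)x_i+0.1(x_{i-1}+x_{i+1})+25\nu_i-0.4-\xi_i+\xi_i'\big].
\]
Here $\nu_i\in[0,0.6]$, and the noises $\varsigma_i=(\xi_i,\xi_i')$ satisfy Assumption~\ref{as:ind}. We assume only that $\xi_i$ has mean zero and standard deviation at most $0.09$. This noise multiplies the state, so it does not cancel in the error.

The finite MDP uses finitely many inputs and rounds the initial and updated temperatures to a grid, with error at most $\delta$. We take $\nu_i=\hat\nu_i$ and $\mu=0$, and write $e_i=x_i-\hat x_i$. The projection is $1$-Lipschitz and $0.4^2+0.09^2=0.41^2$. Minkowski's inequality, conditional on the current states and inputs, therefore gives
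\[
\big(\E (e_i^+)^2\big)^{1/2}\le0.41|e_i|+0.1|e_{i-1}|+0.1|e_{i+1}|+\delta .
\]
Convexity of the square, with weights $0.41,0.1,0.1,0.39$, yields
\[
\E(e_i^+)^2\le0.41e_i^2+0.1e_{i-1}^2+0.1e_{i+1}^2+\delta^2/0.39 .
\]
Thus $S_i=e_i^2$ is an SPSF, and Assumption~\ref{as:sg} holds with $\varphi_i=\mathcal I_d$, $\lambda=0.61$, and $p=\delta^2/(0.39\varepsilon^2)$.

As in~\cite{LSZ}, let $\delta=0.005$, $\varepsilon=0.5$, and $T=100$. With $\eta=0.1$ and $c=0.22$, we get $p_c<0.0061$ and $I>0.0206$. Theorem~\ref{thm:rates}(i) gives
\[
\PP\Big\{\max_{k\le100}n_k\ge0.1N\Big\}\le101\,e^{-0.0206N}.
\]
This is below $1.2\times10^{-7}$ for $N=1000$ and below $10^{-87}$ for $N=10^4$. For the same event, Kushner's inequality applied to $\sum_iS_i$ with zero initial error gives $1-(1-p/\eta)^{100}\approx0.23$ for every $N$.

\section{Discussion}

Local simulation functions do not keep every subsystem of a large network close to its abstraction with a probability independent of the size. With independent noises, they do control the number of deviating subsystems, and on sparse graphs this control improves as the network grows. Under a row-sum small-gain condition and bounded in-degrees, a linear covering program describes the worst-case exponent. We have determined this exponent only up to a constant factor and a shift of the count. Its exact value, and the treatment of noises shared between neighbors, are left open.

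\section{Appendix}

We first attribute every deviation to a single source. For a site $u=(i,k)$, write $S_u=S_i(k)$, and let $\bar S_u$ be the right-hand side of~\eqref{eq:drift}. Enlarge the probability space by one uniform random variable per site, independent of each other and of everything else. Using the variable at $u$,
\begin{itemize}
\item declare $u$ a \emph{root} with probability $\psi_i/\bar S_u$;
\item give $u$ the \emph{parent} $(j,k-1)$ with probability $\kappa_{ij}(S_j(k-1))/\bar S_u$.
\end{itemize}
Exactly one of these alternatives is chosen. If $\bar S_u=0$, declare $u$ a root. All sites at time zero are roots, so following parents from any site leads to a unique root. These choices do not affect the dynamics.

For a path $\pi=(u_0,\dots,u_\ell)$, let $A_\pi$ be the event that $u_0$ is a root, $u_{n-1}$ is the parent of $u_n$ for $1\le n\le\ell$, and $u_\ell\in\B$. Every deviating site is the endpoint of exactly one path for which $A_\pi$ occurs. Hence
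\begin{equation}\label{eq:count}
|\B\cap\Lambda|=\sum_{\pi\to\Lambda}\one_{A_\pi}.
\end{equation}

\begin{lemma}\label{lem:product}
Let Assumption~\ref{as:ind} hold. If the paths $\pi_1,\dots,\pi_r$ start at distinct sites, then
\begin{equation}\label{eq:product}
\PP(A_{\pi_1}\cap\dots\cap A_{\pi_r})\le q_{\pi_1}\cdots q_{\pi_r}.
\end{equation}
Consequently, for every finite $\Lambda$ and all constants $c_\pi\ge0$,
\begin{equation}\label{eq:gen}
\E\prod_v\Big(1+\sum_{\pi:v\to\Lambda}c_\pi\one_{A_\pi}\Big)\le\exp\Big(\sum_{\pi\to\Lambda}c_\pi q_\pi\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\G_k$ be generated by $\F_k$ and the auxiliary variables at times up to $k$. Given $\G_{k-1}$, the $N$ variables $S_i(k)$ and the $N$ auxiliary variables at time $k$ are independent, and~\eqref{eq:drift} still holds.

Fix $u=(i,k)$. Let $b$ be one of the summands of $\bar S_u$, and let $J$ be the event that the corresponding alternative is chosen at $u$. Let $g:\R_{\ge0}\to[0,1]$ be concave and nondecreasing, with $g(0)=0$. On $\{\bar S_u>0\}$, conditional independence and Jensen's inequality give
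\begin{equation}\label{eq:step}
\E[\one_Jg(S_u)\mid\G_{k-1}]\le\frac{b}{\bar S_u}\,g(\bar S_u)\le g(b).
\end{equation}
The last step uses concavity, $g(0)=0$, and $b\le\bar S_u$. On $\{\bar S_u=0\}$ we have $S_u=0$ almost surely, so the bound $g(b)$ holds there too.

If two of the paths share a site, their events are disjoint, since that site has only one root. We may therefore assume that the paths are pairwise disjoint.

For one such path $\pi=(u_0,\dots,u_\ell)$, starting at time $t$, take the functions $g_n$ from~\eqref{eq:weight}. Let $J_n$ be the event that $u_0$ is a root and that $u_{n'-1}$ is the parent of $u_{n'}$ for $1\le n'\le n$. For $k\ge-1$, define
\[
H_\pi(k)=
\begin{cases}
q_\pi,&k<t,\\
\one_{J_{k-t}}\,g_{k-t}(S_{u_{k-t}}),&t\le k\le t+\ell,\\
H_\pi(t+\ell),&k>t+\ell .
\end{cases}
\]
Then $\E[H_\pi(k)\mid\G_{k-1}]\le H_\pi(k-1)$ for all $k\ge0$. For $k=t$, this is~\eqref{eq:step} with $b=\psi_{i_0}$. For $k=t+n$ with $1\le n\le\ell$, it follows from~\eqref{eq:step} with $b=\kappa_{i_ni_{n-1}}(S_{u_{n-1}})$ and from $g_n\circ\kappa_{i_ni_{n-1}}\le g_{n-1}$. At all other times the process does not change.

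The paths occupy different sites at time $k$. Hence $H_{\pi_1}(k),\dots,H_{\pi_r}(k)$ are conditionally independent given $\G_{k-1}$, and their product is a nonnegative supermartingale. Its initial value is $q_{\pi_1}\cdots q_{\pi_r}$. By~\eqref{eq:alpha}, its final value equals one on $A_{\pi_1}\cap\dots\cap A_{\pi_r}$. This proves~\eqref{eq:product}.

Only finitely many paths end in $\Lambda$. Expand the product in~\eqref{eq:gen}. Each term involves paths with distinct starting sites, so~\eqref{eq:product} bounds the expectation by $\prod_v(1+\sum_{\pi:v\to\Lambda}c_\pi q_\pi)$. The inequality $1+x\le e^x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality~\eqref{eq:mean} follows from~\eqref{eq:count} and~\eqref{eq:product} with $r=1$. We prove~\eqref{eq:main} in three steps. Write $R=R_\omega(\Lambda,m)$ and $M=\sum_{\pi\to\Lambda}e^{\omega(|\pi|)}q_\pi$.

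\emph{Step 1: dual weights.}
Introduce variables $\chi_u\ge0$ for $u\in\Lambda$, and write the constraint of Definition~\ref{def:cover} as
\[
\chi_u\le\sum_{(v,\ell):\,u\in C(v,\ell)}z_{v,\ell},\qquad\chi_u\le1,\qquad\sum_{u\in\Lambda}\chi_u\ge m .
\]
The dual program maximizes $\theta m-\sum_ur_u$ over $s_u,r_u,\theta\ge0$, subject to $s_u+r_u\ge\theta$ and
\begin{equation}\label{eq:dual}
\sum_{u\in C(v,\ell)\cap\Lambda}s_u\le\omega(\ell)
\end{equation}
for all pairs $(v,\ell)$ in Definition~\ref{def:cover}. In an optimal solution we may replace $s_u$ by $\min\{s_u,\theta\}$ and take $r_u=\theta-s_u$. Strong duality then gives $R=\theta m-\sum_{u\in\Lambda}(\theta-s_u)$ with $0\le s_u\le\theta$. It follows that
\begin{equation}\label{eq:X}
X:=\sum_{u\in\B\cap\Lambda}s_u\ge\theta|\B\cap\Lambda|-\sum_{u\in\Lambda}(\theta-s_u)=R+\theta\big(|\B\cap\Lambda|-m\big).
\end{equation}

\emph{Step 2: the contribution of one root.}
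Fix a site $v$. List the sites of $\B\cap\Lambda$ whose root is $v$ as $u_1,\dots,u_r$, in nondecreasing order of time. The list may be empty. Let $\ell_n$ be the time from $v$ to $u_n$, and put $a_n=s_{u_1}+\dots+s_{u_n}$ and $a_0=0$. The sites $u_1,\dots,u_n$ all lie in $C(v,\ell_n)$, so $a_n\le\omega(\ell_n)$ by~\eqref{eq:dual}. Therefore
\[
e^{a_n}-e^{a_{n-1}}\le s_{u_n}e^{a_n}\le\theta e^{\omega(\ell_n)} .
\]
Summing over $n$ and writing $X_v=a_r$, we obtain
\[
e^{X_v}\le1+\theta\sum_{\pi:v\to\Lambda}e^{\omega(|\pi|)}\one_{A_\pi}.
\]

\emph{Step 3: conclusion.}
Since $X=\sum_vX_v$, inequality~\eqref{eq:gen} gives $\E e^X\le e^{\theta M}$. By~\eqref{eq:X}, the event $|\B\cap\Lambda|\ge m+M$ implies $X\ge R+\theta M$. By Markov's inequality, its probability is at most $e^{-R}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Let $\Lambda=[N]\times\{0,\dots,T\}$ and $b=\sum_{\ell=0}^Td^\ell$. Every path ending in $\Lambda$ starts in $\Lambda$, and at most $b$ such paths start at any site. In particular, a cone contains at most $b$ sites of $\Lambda$. Take $\omega\equiv2b/\eta$ and $m=\eta N/2$. Then~\eqref{eq:volume} gives $R_\omega(\Lambda,m)\ge N$.

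Define $\bar g_0(s)=\min\{1,s/a\}$ and $\bar g_{\ell+1}=\operatorname{cav}(\bar g_\ell\circ\bar\kappa)$. Induction in~\eqref{eq:weight} gives $q_\pi\le\bar g_{|\pi|}(\bar\psi)$. As noted after~\eqref{eq:weight}, each $\bar g_\ell$ tends to zero at zero. We can thus choose $\bar\psi>0$, independently of $N$, such that
\[
e^{2b/\eta}(T+1)\,b\,\max_{\ell\le T}\bar g_\ell(\bar\psi)\le\eta/2 .
\]
The sum in~\eqref{eq:main} is then at most $\eta N/2$, so $\PP\{|\B\cap\Lambda|\ge\eta N\}\le e^{-N}$. This event contains the one in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $a=\min_i\varphi_i(\alpha_i(\varepsilon))$. Concavity gives $\min\{1,s/\alpha_i(\varepsilon)\}\le\varphi_i(s)/a$. If $g_n\le b\varphi_{i_n}$ for a constant $b$, then $g_n\circ\kappa_{i_ni_{n-1}}\le b\gamma_{i_ni_{n-1}}\varphi_{i_{n-1}}$. The right-hand side is concave, so it also bounds $g_{n-1}$. Hence $q_\pi\le p\prod_{n=1}^{\ell}\gamma_{i_ni_{n-1}}$. The row-sum condition now gives, for every site $u$ and every $\ell$,
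\begin{equation}\label{eq:paths}
\sum_{\pi\to\{u\},\ |\pi|=\ell}q_\pi\le p\lambda^\ell .
\end{equation}
The sum in~\eqref{eq:main} is therefore at most $|\Lambda|\,p\sum_\ell\lambda^\ell e^{\omega(\ell)}$. The choice $\omega=\vartheta\omega_*$ proves~\eqref{eq:star}.

\emph{Parts (i) and (iii).}
The choice $\omega(\ell)=c(2\ell+1)$ gives
\[
\PP\{|\B\cap\Lambda|\ge\eta|\Lambda|\}\le\exp\big(-R_\omega(\Lambda,(\eta-p_c)|\Lambda|)\big).
\]
For (i), take $\Lambda=[N]\times\{k\}$. A cone of depth $\ell$ contains at most
\[
\min\{2\ell+1,L\}^D\le(2\ell+1)L^{D-1}
\]
sites of $\Lambda$. Thus~\eqref{eq:volume} applies with $r=c/L^{D-1}$, and the covering cost is at least $IL$. For (iii), let $\Lambda$ consist of the $n$ sites in question. A cone of depth $\ell$ contains at most $\ell+1$ of them, so~\eqref{eq:volume} applies with $r=c$.

\emph{Part (ii).}
Take $\Lambda=[N]\times\{k\}$, $\Delta=\eta-p/(1-\lambda)$, and $y=\Delta N/4$. It suffices to treat $N\ge N_0(d,\lambda,p,\eta)$, since smaller $N$ are covered by enlarging $C$. In particular, we assume $y>1$.

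Let $Z_v=\sum_{\pi:v\to\Lambda}\one_{A_\pi}$, so that $n_k=\sum_vZ_v$. If $v$ is at time $k-\ell$, then $Z_v\le d^\ell$. Markov's inequality, \eqref{eq:product}, \eqref{eq:paths}, and the identity $\lambda=d^{-\beta}$ give
\begin{equation}\label{eq:big}
\PP\Big\{\max_vZ_v>y\Big\}\le\frac{Np}{y}\sum_{\ell:\,d^\ell>y}\lambda^\ell\le\frac{4p}{\Delta(1-\lambda)}\,y^{-\beta}.
\end{equation}

Put $b_\ell=\min\{d^\ell,y\}$ and $s=\beta\log y/(2y)$. For $v$ at time $k-\ell$, the inequality $e^x\le1+xe^x$ gives $e^{s\min\{Z_v,y\}}\le1+se^{sb_\ell}Z_v$. By~\eqref{eq:gen} and~\eqref{eq:paths},
\[
\E\exp\Big(s\sum_v\min\{Z_v,y\}\Big)\le\exp\Big(sNp\sum_{\ell\ge0}\lambda^\ell e^{sb_\ell}\Big).
\]
The function $(1+\log b)/b$ is nonincreasing for $b\ge1$, and $1\le b_\ell\le y$. Hence $sb_\ell\le\frac\beta2(1+\log b_\ell)$, which implies $\lambda^\ell e^{sb_\ell}\le e^{\beta/2}\lambda^{\ell/2}$. For each fixed $\ell$, we have $sb_\ell\to0$ as $N\to\infty$. By dominated convergence, there is $N_0$ such that $p\sum_\ell\lambda^\ell e^{sb_\ell}\le\eta-\Delta/2$ for $N\ge N_0$. For such $N$,
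\[
\PP\Big\{\sum_v\min\{Z_v,y\}\ge\eta N\Big\}\le e^{-sN\Delta/2}=y^{-\beta}.
\]
Adding~\eqref{eq:big} proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
The first bound follows from~\eqref{eq:mean} and~\eqref{eq:paths}. For the second, let $Z_i(k)=\varphi_i(S_i(k))/a$, with $a$ as in the preceding proof. A deviation at $(i,k)$ implies $Z_i(k)\ge1$. By~\eqref{eq:drift}, Jensen's inequality, and subadditivity of $\varphi_i$,
\[
\E[Z_i(k)\mid\F_{k-1}]\le p+\sum_j\gamma_{ij}Z_j(k-1).
\]
Let $H(k)=\prod_i(1-Z_i(k))$ if $Z_i(t)<1$ for all $i$ and all $t\le k$, and let $H(k)=0$ otherwise. Then $H(-1)=1$. On $\{H(k-1)>0\}$, conditional independence gives
\begin{align*}
\E[H(k)\mid\F_{k-1}]&\ge\prod_i\Big(1-p-\sum_j\gamma_{ij}Z_j(k-1)\Big)\\
&\ge(1-p)^N\prod_{i,j}\big(1-Z_j(k-1)\big)^{\gamma_{ij}/(1-p)}\ge(1-p)^NH(k-1).
\end{align*}
The row sums are at most $1-p$. This makes the factors in the first line nonnegative and justifies the weighted arithmetic--geometric mean inequality in the second. The last step uses the column sums. The probability of no deviation up to time $T$ is thus at least $\E H(T)\ge(1-p)^{N(T+1)}$.

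Equality holds in Example~\ref{ex:size} when the initial states are also independent Bernoulli variables with mean $p$. All gains may be taken to be zero there, and any $p\in(0,1)$ is then allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\lambda/d$.

\emph{Part (i).}
On $\R_{\ge0}$, consider
\[
x_i(k+1)=\frac\gamma2\max_{j\to i}x_j(k)+\varsigma_i(k),\qquad
\hat x_i(k+1)=\frac\gamma2\max_{j\to i}\hat x_j(k),
\]
where the edges are those of $G$ and an empty maximum is zero. Outputs equal states, $\hat x_i(0)=0$, and $x_i(0)=\varsigma_i(-1)$. The variables $\varsigma_i(k)$, $k\ge-1$, are i.i.d., with
\[
\PP\{\varsigma_i(k)=(2/\gamma)^\ell\}=\frac p4\Big(\frac\gamma4\Big)^\ell,\qquad\ell\in\N,
\]
and with the remaining mass at zero. Their mean is $p/2$. For $S_i=|x_i-\hat x_i|$, the expected value after one step is at most
\[
\frac\gamma2\max_{j\to i}|x_j-\hat x_j|+\frac p2\le\max\Big\{\gamma\max_{j\to i}|x_j-\hat x_j|,\ p\Big\}.
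\]
Thus $S_i$ is an SPSF of max form, with $\alpha_i=\mathcal I_d$, $\psi_i=p$, and $\kappa_{ij}=\gamma\mathcal I_d$ on the edges of $G$. Both assumptions hold with $\varphi_i=\mathcal I_d$.

The abstract state stays at zero. For $v=(j,t)$, let $E_{v,\ell}$ be the event $\varsigma_j(t-1)\ge(2/\gamma)^\ell$. On this event, the state is at least one at every site of $C(v,\ell)$, so $C(v,\ell)\subseteq\B$. Since $p/4\ge p^K$ and $\gamma/4\ge\lambda^K$,
\begin{equation}\label{eq:burst}
\PP(E_{v,\ell})\ge\frac p4\Big(\frac\gamma4\Big)^\ell\ge e^{-K\omega_*(\ell)} .
\end{equation}
Events with different $v$ are independent. Take any finite family of cones of total $\omega_*$-cost $Q$, and keep only the deepest cone at each $v$. By~\eqref{eq:burst}, the union of the family lies in $\B$ with probability at least $e^{-KQ}$.

It remains to find a suitable family. We may assume $m>2\zeta|\Lambda|$, since otherwise~\eqref{eq:lower} is trivial. Let $z$ attain $R=R_*(\Lambda,m)>0$, and let $\chi_u\in[0,1]$ be the term for $u$ in the constraint of Definition~\ref{def:cover}. Select each pair $(v,\ell)$ independently with probability $\min\{1,z_{v,\ell}\log(1/\zeta)\}$. A site $u\in\Lambda$ is then covered with probability at least $1-\zeta^{\chi_u}\ge(1-\zeta)\chi_u$. Let $F$ be the covered fraction of $\Lambda$, and let $Q$ be the total cost. Then $\E F\ge m/|\Lambda|-\zeta$ and $\E Q\le R\log(1/\zeta)$. Hence some selection satisfies
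\[
F-\frac{\zeta Q}{R\log(1/\zeta)}\ge\frac m{|\Lambda|}-2\zeta>0 .
\]
It covers at least $m-2\zeta|\Lambda|$ sites. Since $F\le1$, its cost is at most $R\log(1/\zeta)/\zeta$. This proves~\eqref{eq:lower}.

\emph{Part (ii).}
On the torus, the cone $C((j,k-DL),DL)$ contains all sites at time $k$. Apply~\eqref{eq:burst}.

The same argument proves the claim on the complete graph in Remark~\ref{rem:limits}. There, each of the $N$ independent events $E_{(j,k-1),1}$ has probability at least $p\lambda/(16N)$ and forces $n_k=N$.

\emph{Part (iii).}
Use the de Bruijn graph on $\mathbb Z/N\mathbb Z$, with edges $j\to dj+r$ for $0\le r<d$. Its in- and out-degrees are $d$, and every vertex reaches every vertex in exactly $n$ steps. In the construction above, replace $\gamma/2$ by $\gamma$. Let the noise equal $\gamma^{-n}$ with probability $p\gamma^n$, and zero otherwise. Then~\eqref{eq:spsf} holds with gain $\gamma\mathcal I_d$ on each edge and $\psi_i^0=p$, so both assumptions hold. If any of the $N$ variables $\varsigma_j(k-n-1)$ is nonzero, then $n_k=N$. Since $N\gamma^n=\lambda^n=N^{-\beta}$,
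\[
\PP\{n_k=N\}\ge1-(1-p\gamma^n)^N\ge1-e^{-pN^{-\beta}}\ge\frac p2N^{-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:cycle}]
The SPSF inequality holds because $\E\varsigma_i=1$ and the maximum is $1$-Lipschitz in the infinity norm. The abstract state stays at zero, while
\[
\|x(k+1)\|=0.9\max\{\varsigma_1(k),\varsigma_2(k)\}\,\|x(k)\| .
\]
The logarithm of the random factor has mean $\frac14\log(0.9^4\cdot27/16)>0$. By the strong law of large numbers, $\|x(k)\|\to\infty$ almost surely. Since $x_i(k+1)\ge0.45\|x(k)\|$, both errors diverge.

Suppose that $V$ is an SSF with constant $\psi$, and write $V(k)=V(x(k),0)$. Then $V(k)\to\infty$ almost surely by~\eqref{eq:alpha}. Also, $\E[V(k+1)\mid\F_k]\le V(k)$ whenever $V(k)>\psi$. Fix $n$, and stop the process $(V(k))_{k\ge n}$ when it first takes a value at most $\psi$. The stopped process is a nonnegative supermartingale, so it has a finite limit almost surely. The stopping time must therefore be finite almost surely. As $n$ is arbitrary, $V(k)\le\psi$ infinitely often, which is a contradiction.
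\end{proof}

\end{document}
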